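# The sharp sample size for rank selection in Gaussian trace regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A main purpose of tuning a low-rank regression is to select its rank. We determine how many samples this takes in trace regression with standard Gaussian predictors and Gaussian errors of unknown variance $\sigma^2>0$. The $p_1\times p_2$ coefficient has fixed singular values $\theta_1\ge\dots\ge\theta_r>0$, and $n,p_1,p_2$ grow proportionally. The threshold is an explicit number $n_r$, equal to $p(2r+\sigma^2/\theta_r^2-\sum_j\theta_r^2/\theta_j^2)$ when $p_1=p_2=p$. For every $\varepsilon>0$, a polynomial-time criterion based on adaptive nuclear norm shrinkage and a degrees-of-freedom correction is rank consistent if $n\ge(1+\varepsilon)n_r$. If $n\le(1-\varepsilon)n_r$, the model with uniformly random singular vectors is contiguous to a model of rank $r-1$ with a larger error variance, so no criterion is consistent for both. The threshold can be an arbitrarily small fraction of the number of parameters.

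*MSC codes (2020):* 62J05, 62H12, 62F05, 60B20

## 1 Introduction

Regression with matrix predictors is usually made tractable by assuming that the coefficient has low rank. The rank is unknown, and regularized models select it through a tuning parameter. Bach [1] showed that the adaptive nuclear norm is rank consistent for suitable tuning sequences. Shang, Kong and Ma [20] proposed a Bayesian information criterion (BIC), based on degrees of freedom, to choose the tuning parameter from the data. Their theory keeps $p_1$ and $p_2$ fixed. However, six of their nine simulations have fewer samples than the $r(p_1+p_2-r)$ free parameters, and the selected rank is wrong in all six. This raises the question of when any criterion can succeed with so few samples.

Several lines of work bear on this question. Koltchinskii et al. [15] gave sufficient conditions for rank recovery by nuclear norm penalization. Bunea et al. [9] and Bing and Wegkamp [6] gave such conditions for multivariate regression. Carpentier and Nickl [10] found the order of the detection boundary in Gaussian trace regression when the null coefficient is zero. These results do not give a sharp threshold between consecutive ranks in trace regression. Sharp detection results against pure noise are known for directly observed spiked matrices, see Onatski et al. [17] and El Alaoui and Jordan [12]. For estimation, Schülke et al. [19] predicted phase diagrams by the replica method, and Xu et al. [21] obtained rigorous Bayes risks when $n$ is proportional to the number of entries. Romanov and Gavish [18] proposed message passing with the optimal shrinker of [13] and studied it numerically.

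In this paper we find the sharp threshold for rank selection, for Gaussian predictors and errors, unknown error variance, a fixed spectrum, and $n\asymp p_1\asymp p_2$. Theorem 3.1 shows that a variant of the iteration in [18] selects the true rank once $n$ exceeds the threshold by any prescribed factor larger than one. Theorem 4.1, the main result, shows that below the threshold the last component cannot be reliably distinguished from additional noise. With equal singular values the threshold is $\sqrt{p_1p_2}\,(r+\sigma^2/\theta_r^2)$. For small noise this is about half the number of parameters of a square coefficient, and much less for an elongated one.

The difficulty in Theorem 4.1 is that both hypotheses contain strong components that can be estimated only in part. Their estimation error acts as noise, so revealing them would change the threshold. Instead, we condition on finitely many steps of the iteration and bound the ratio of the two mixture likelihoods directly. Conditioning a moment calculation on such an iteration is an idea of Bolthausen [8]. Truncation by the overlap of two posterior samples is used by Mossel et al. [16], for a null hypothesis without signal.

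Section 2 defines the threshold and gives two results on random matrices. Sections 3 and 4 prove sufficiency and necessity. Section 5 evaluates the threshold in examples, and Section 6 concludes.

*Notations:* The Frobenius, nuclear and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$, and $\|\cdot\|$ is the Euclidean norm. Matrices are identified with their vectorizations when convenient. If $Y=\sum_i\sigma_i(Y)a_ib_i^\top$ is a singular value decomposition and $f(0)=0$, then $f(Y)=\sum_if(\sigma_i(Y))a_ib_i^\top$. The symbol $O_*(x)$ denotes a matrix with nuclear norm $O_P(x)$, and $I(\cdot\,;\cdot)$ is mutual information. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

## 2 Preliminaries

### 2.1 Model Analysis

We observe $y_i=\langle X_i,B^*\rangle+\epsilon_i$ for $i\le n$. We write this as $y=\mathcal XB^*+\epsilon$, denote the adjoint of $\mathcal X$ by $\mathcal X^\top$, and put $\mathcal D=(\mathcal X,y)$. The following conditions hold throughout.

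- **(C1)** The entries of the $X_i$ are $N(0,1)$, the $\epsilon_i$ are $N(0,\sigma^2)$ with $\sigma>0$ fixed, and all are independent.
- **(C2)** $p_1/n\to\alpha\in(0,\infty)$ and $p_2/n\to\beta\in(0,\infty)$. We put $\gamma=\sqrt{\alpha\beta}$.
- **(C3)** The rank $r$ and the nonzero singular values $\theta_1\ge\dots\ge\theta_r$ of $B^*$ do not depend on $n$.

For $a,b>0$ define the continuous decreasing function
$$
d_{a,b}(x)=\begin{cases}a+b-\sqrt{ab}\,x-\dfrac{(a-b)^2x}{\sqrt{ab}\,(1+x^2)+(a+b)x},&0<x\le1,\\[2mm] \sqrt{ab}/x,&x\ge1.\end{cases}
$$
The threshold for the $k$th component is
$$
n_k=\sqrt{p_1p_2}\,\frac{\sigma^2}{\theta_k^2}+\sum_{j=1}^r d_{p_1,p_2}\!\left(\frac{\theta_k^2}{\theta_j^2}\right).\tag{1}
$$
Thus $n_1\le\dots\le n_r$. Each stronger component adds between $\sqrt{p_1p_2}$ and $p_1+p_2$ samples to $n_k$.

Formula (1) comes from denoising a matrix with entrywise noise variance $\tau/n$. For $x\ge\sqrt\tau(\sqrt\alpha+\sqrt\beta)$, let $\xi(x)\ge1$ solve
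$$x^2=\tau\{\alpha+\beta+\gamma(\xi+1/\xi)\},$$
and put $\xi(x)=1$ for smaller $x$. The optimal shrinker of [13] is $f_*(x)=\gamma\tau\{\xi(x)-1/\xi(x)\}/x$, with $f_*(0)=0$. Let $\ell_j\ge\sqrt\tau(\sqrt\alpha+\sqrt\beta)$ be determined by $\xi(\ell_j)=\max\{1,\theta_j^2/(\gamma\tau)\}$. Define
$$R(\tau)=\sum_j\{\theta_j^2-f_*(\ell_j)^2\},\qquad F(\tau)=\frac{\sigma^2+R(\tau)}{\tau}.$$

**Proposition 2.1.** *The function $R$ is nondecreasing and $R(\tau)=\tau\sum_jd_{\alpha,\beta}(\gamma\tau/\theta_j^2)$. The function $F$ is strictly decreasing, and $F(\tau_*)=1$ for a unique $\tau_*$. Moreover $n_k/n\to F(\theta_k^2/\gamma)$, so $\lim n/n_k-1$ has the sign of $\theta_k^2-\gamma\tau_*$.*

*Proof.* If $\theta_j^2\le\gamma\tau$, then $f_*(\ell_j)=0$. Otherwise put $a=\alpha\tau/\theta_j^2$ and $b=\beta\tau/\theta_j^2$. Then
$$\frac{f_*(\ell_j)^2}{\theta_j^2}=\frac{(1-ab)^2}{(1+a)(1+b)}=1-a-b+ab+\frac{(a-b)^2}{(1+a)(1+b)}.$$
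The middle expression decreases in $\tau$, and the last gives the formula for $R$. The remaining claims hold because $d_{a,b}(x)$ decreases in $x$ and is homogeneous of degree one in $(a,b)$. ∎

### 2.2 Basic Results

For $0<\delta\le1/10$ we use the continuous truncated shrinker
$$f(x)=f_*(x)\min\{1,(\xi(x)-1-\delta)_+/\delta\}.$$
Put $R_\delta(\tau)=\sum_j\{\theta_j^2-2f(\ell_j)f_*(\ell_j)+f(\ell_j)^2\}$. A summand differs from that of $R$ only if $\gamma\tau<\theta_j^2<(1+2\delta)\gamma\tau$, and then both lie in $[\gamma\tau,\theta_j^2]$. Hence
$$R\le R_\delta\le(1+2\delta)R.\tag{2}$$

By a *signal* we mean a possibly random matrix $B$, independent of the predictors and all noise, with bounded norm, rank at most $r$, and singular values converging to $\theta_1,\dots,\theta_r$.

**Lemma 2.1.** *Let $B$ be a signal and let $Z_s$ be a fixed number of independent standard Gaussian matrices. Let $Y=B+n^{-1/2}\sum_s\nu_sZ_s+E$, where $\nu$ and $E$ may depend on everything, $\|\nu\|^2\to\tau>0$ and $\|E\|_2\to0$. Then:*

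1. *$\sigma_j(Y)\to\ell_j$ for $j\le r$, $\sigma_{r+1}(Y)\to\sqrt\tau(\sqrt\alpha+\sqrt\beta)$, and $YY^\top$ has the Marchenko–Pastur limit of the noise alone.*
2. *$\langle f(Y),B\rangle\to\sum_jf(\ell_j)f_*(\ell_j)$, and so $\|f(Y)-B\|_F^2\to R_\delta(\tau)$.*
3. *$n^{-1/2}\langle Z_s,f(Y)\rangle=\nu_s\tau^{-1}\sum_jf(\ell_j)\{\ell_j-f_*(\ell_j)\}+o_P(1)$.*
4. *If $\nu$ is deterministic and $E=0$, the singular pairs $(a_i,b_i)$ of $Y$ satisfy $\sum_i(a_i^\top Bb_i)^2\le\sum_jf_*(\ell_j)^2+o_P(1)$.*

*Proof.* First let $\nu$ be deterministic and $E=0$. Claims 1 and 2 are then known [3, 13]. We recall the resolvent calculation behind them, which also gives claim 4.

Replace each matrix $Y$ by its dilation $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. The normalized traces of the two diagonal blocks of the noise resolvent converge to $g_1(z),g_2(z)$. With $q=g_1g_2$, they satisfy
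$$zg_1=1+\beta\tau q,\qquad zg_2=1+\alpha\tau q,\qquad z^2=q^{-1}+\tau(\alpha+\beta)+\gamma^2\tau^2q,\qquad |q|\le\frac1{\gamma\tau}.\tag{3}$$
Compress the resolvent of $Y$ to the singular vectors $(u_j,0),(0,v_j)$ of $B$. By rotation invariance and the Woodbury identity, for $z\notin\mathbb R$ the limit is block diagonal with blocks
$$\frac1{1-\theta_j^2q}\begin{pmatrix}g_1&\theta_jq\\ \theta_jq&g_2\end{pmatrix}.$$
Away from zero, the corresponding spectral measure has atoms only at $\pm\ell_j$, and only if $\theta_j^2>\gamma\tau$. At equality the singularity is of square-root order. The atom at $\ell_j$ has rank one and off-diagonal entry $f_*(\ell_j)/(2\theta_j)$. At most one diagonal entry has an atom at zero.

Let $\mu_j,\mu_j'$ be the diagonal measures folded onto $[0,\infty)$. For a continuity interval $J$, let $P_J,P_J'$ be the left and right spectral projections of $Y$. The terms of claim 4 with $\sigma_i(Y)\in J$ sum to at most
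$$\|P_JBP_J'\|_F^2\to\sum_j\theta_j^2\mu_j(J)\mu_j'(J).$$
Sum over a partition and let its mesh tend to zero. Only the common atoms remain, which proves claim 4.

For claim 3, the component along $\nu$ is determined by $\langle Y-B,f(Y)\rangle$, whose limit follows from claims 1 and 2. Combinations of the $Z_s$ orthogonal to $\nu$ are independent of $Y$ and contribute $O_P(n^{-1/2})$.

Finally, $\|Z_s\|_2=O_P(\sqrt n)$. Approximation by odd polynomials shows that $Y\mapsto f(Y)$ is uniformly continuous in spectral norm on bounded sets, uniformly in the dimension. Also $f(Y)$ has rank at most $r$ when $\sigma_{r+1}(Y)$ is near its limit. A finite net of values of $\nu$ therefore extends claims 1–3 to random $\nu$ and $E$. ∎

The next lemma uses the Gaussian representation of spherical models, an idea going back to Berlin and Kac [4].

**Lemma 2.2.** *Fix $\lambda_0<\gamma$. Let $N\in\mathbb R^{p_1\times p_2}$ and $\lambda\in[0,\lambda_0]$ be random, with $\|N\|_2\le\sqrt\lambda(\sqrt\alpha+\sqrt\beta)+o_P(1)$. Suppose that the spectral distribution of $NN^\top$ is at Lévy distance $o_P(1)$ from the Marchenko–Pastur limit for entry variance $\lambda/n$. Let $\pi_N$ be the law on pairs of unit vectors with density proportional to $\exp(nu^\top Nv)$. Then w.h.p.*
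$$\sup_{\|H\|_*\le1}\int\exp(\eta_0n|u^\top Hv|)\,d\pi_N\le K_0,$$
*where $\eta_0,K_0>0$ depend only on $\alpha,\beta,\lambda_0$.*

*Proof.* Our constants will be uniform, so by passing to subsequences we may take $N$ deterministic and $\lambda$ convergent. Let $(\tilde u,\tilde v)$ be centered Gaussian with precision $nS$, where
$$S=\begin{pmatrix}aI&-N\\-N^\top&bI\end{pmatrix}.$$
Conditioning on $\|\tilde u\|=\|\tilde v\|=1$ gives $\pi_N$.

Take $(a,b)=(\alpha+\lambda,\beta+\lambda)$. Then $ab-\lambda(\sqrt\alpha+\sqrt\beta)^2=(\gamma-\lambda)^2$, so the eigenvalues of $S$ are bounded above and away from zero. In (3) with $\tau=\lambda$ and $z=\sqrt{ab}$ we have $q=\gamma^{-2}$. Thus $\mathbb E\|\tilde u\|^2\to\alpha bg_1/z=1$, and likewise $\mathbb E\|\tilde v\|^2\to1$. The function $a+b-n^{-1}\log\det S$ is uniformly strongly convex near this point, with gradient $(1-\mathbb E\|\tilde u\|^2,1-\mathbb E\|\tilde v\|^2)$. After changing $(a,b)$ by $o(1)$, both expectations therefore equal one.

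Put $V=\sqrt n(\|\tilde u\|^2-1,\|\tilde v\|^2-1)$. Up to a constant, $t^\top V$ is a quadratic form in a standard Gaussian vector. Its eigenvalues $k_i$ are $O(\|t\|/\sqrt n)$, and at least $\min(p_1,p_2)$ of them have modulus at least $c\|t\|/\sqrt n$. Hence
$$|\mathbb Ee^{it^\top V}|=\prod_i(1+4k_i^2)^{-1/4}\le(1+c'\|t\|^2/n)^{-c'n}.$$
By Fourier inversion the density of $V$ is uniformly bounded. This uses only the eigenvalue bounds on $S$. By Lyapunov's theorem and dominated convergence, the density at zero is also bounded below.

For unit vectors $u_0,v_0$, tilt the Gaussian law by $\exp[\eta_0n\{(u_0^\top\tilde u)^2+(v_0^\top\tilde v)^2\}/2]$, where $\eta_0\le\lambda_{\min}(S)/2$. The tilt has mean at most two, and the density of $V$ remains bounded under the tilted law. The $\pi_N$-integral of the tilt equals this mean times the ratio of the two densities at zero, so it is bounded. This proves the claim for $H=u_0v_0^\top$, and convexity gives it for all $H$. ∎

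## 3 Rank Selection Criterion

Start from $\hat B_0=0$ and $z_0=y$, and iterate
$$
\begin{aligned}
&\hat\tau_t=\|z_t\|^2/n,\qquad Y_t=\hat B_t+\mathcal X^\top z_t/n,\qquad \hat B_{t+1}=f(Y_t),\\
&\widehat{\mathrm{df}}_t=\frac n{\hat\tau_t}\sum_if(\sigma_i(Y_t))\{\sigma_i(Y_t)-f_*(\sigma_i(Y_t))\},\\
&z_{t+1}=y-\mathcal X\hat B_{t+1}+(\widehat{\mathrm{df}}_t/n)\,z_t.
\end{aligned}\tag{4}
$$
Here $\xi,f_*,f$ are computed with $(p_1/n,p_2/n,\hat\tau_t)$ in place of $(\alpha,\beta,\tau)$. Let $\hat t$ be the first $t$ with $\hat\tau_{t+1}>(1-\delta)\hat\tau_t$, capped at $n$. The selected rank is
$$\hat r=\operatorname{rank}(\hat B_{\hat t+1}).$$
The only input besides the data is the tolerance $\delta$.

**Remark 3.1.** Each shrinkage step solves an adaptive nuclear norm problem,
$$\min_B\ \tfrac12\|Y_t-B\|_F^2+\lambda_t\|W_1BW_2\|_*,\qquad \xi(\lambda_t)=1+\delta.$$
The weights are diagonal in the singular bases of $Y_t$. Their entries are $\{(\sigma_i(Y_t)-f(\sigma_i(Y_t)))/\lambda_t\}^{1/2}$ when $\sigma_i(Y_t)>\lambda_t$, and one otherwise. The subgradient condition then holds term by term. The quantity $\widehat{\mathrm{df}}_t$ estimates the inner product of the fit with the noise, divided by the noise variance.

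**Theorem 3.1.** *Assume (C1)–(C3) and let $0<\delta\le1/10$. For every sequence $B^*$, w.h.p. $\hat t\le\delta^{-1}\log(1+\|B^*\|_F^2/\sigma^2)$ and*
$$\#\{k:\lim n/n_k\ge1+5\delta\}\le\hat r\le\#\{k:\lim n/n_k>1\}.$$
*In particular $P(\hat r>r)\to0$, and $P(\hat r=r)\to1$ if $n\ge(1+5\delta)n_r$.*

*Proof.* Put $\tau_0=\sigma^2+\sum_j\theta_j^2$ and $\tau_{t+1}=\sigma^2+R_\delta(\tau_t)$. By Lemma 3.1 below, for each fixed $t$,
$$\hat\tau_t\to\tau_t,\qquad \xi(\sigma_k(Y_t))\to\max\{1,\theta_k^2/(\gamma\tau_t)\},\qquad\xi(\sigma_{r+1}(Y_t))\to1.$$
Since $\tau_t\ge\sigma^2$, some $t\le\delta^{-1}\log(\tau_0/\sigma^2)$ has $\tau_{t+1}>(1-\delta)\tau_t$. This bounds $\hat t$. By (2) and induction, $\tau_t\ge\tau_*$ for all $t$. Proposition 2.1 now gives the upper bound on $\hat r$.

W.h.p. the stopping index $t=\hat t$ satisfies $\tau_{t+1}\ge(1-\delta)\tau_t$. By (2), $F(\tau_t)\ge(1-\delta)/(1+2\delta)$. If $\lim n/n_k\ge1+5\delta$, the monotonicity of $R$ gives
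$$F\!\left(\frac{\theta_k^2}{\gamma(1+\delta)}\right)\le(1+\delta)F\!\left(\frac{\theta_k^2}\gamma\right)\le\frac{1+\delta}{1+5\delta}<\frac{1-\delta}{1+2\delta}.$$
Hence $\theta_k^2/(\gamma\tau_t)>1+\delta$, and $\hat r\ge k$ w.h.p. ∎

For later use, we analyze (4) with an optional extra observation $Y^h=B+Z_{-1}/\sqrt{hn}$, where $Z_{-1}$ is an independent standard Gaussian matrix. Put $\omega_t=1/(1+h\hat\tau_t)$. Replace $Y_t$ by $\omega_tY_t+(1-\omega_t)Y^h$, use $\omega_t\hat\tau_t$ as the noise level in $f$ and $\widehat{\mathrm{df}}_t$, and multiply the last term of (4) by $\omega_t$. The value $h=0$ means no extra observation and gives (4).

**Lemma 3.1.** *Let the coefficient be a signal $B$. Put $\tau_0=\sigma^2+\sum_j\theta_j^2$ and $\tau_{t+1}=\sigma^2+R_\delta(\tau_t/(1+h\tau_t))$. For each fixed $t$, we have $\hat\tau_t\to\tau_t$ and $\|\hat B_t-B\|_F^2\to\tau_t-\sigma^2$. Moreover $Y_t$ has the form in Lemma 2.1 with $\tau=\tau_t/(1+h\tau_t)$.*

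*Proof.* The theorems of [2, 5] assume $n\asymp p_1p_2$, so we apply the Gaussian conditioning method of [2, 7] directly. Condition on $B$. The matrix $\bar{\mathcal X}=(\mathcal X,\epsilon/\sigma)$ is standard Gaussian, and $y=\bar{\mathcal X}\bar B$ with $\bar B=(B,\sigma)$. Other matrices are given last coordinate zero.

Let $Q_1,Q_2,\dots$ be the Gram–Schmidt orthonormalization of $\hat B_1,\hat B_2,\dots$. At a degenerate step, use the first coordinate matrix outside the current span. Let $\Pi_s$ project onto the orthogonal complement of $Q_1,\dots,Q_s$, and put
$$b_s=\langle Q_s,B\rangle,\qquad\rho_s=\sigma^2+\|\Pi_sB\|_F^2.$$
Orthonormalizing $\bar B,-Q_1,-Q_2,\dots$ gives
$$\bar H_0=\frac{\bar B}{\sqrt{\rho_0}},\qquad\bar H_s=\frac{b_s(\Pi_sB,\sigma)-\rho_sQ_s}{\sqrt{\rho_s\rho_{s-1}}}.\tag{5}$$
Write the component of $\bar{\mathcal X}\bar H_s$ orthogonal to $e_0,\dots,e_{s-1}$ as $\chi_se_s$, with $\chi_s>0$ and $\|e_s\|=1$. These vectors are observable: $e_0=y/\|y\|$, and $e_s$ is the normalized new component of $-\mathcal XQ_s$. The vectors $y,\mathcal XQ_1,\dots,\mathcal XQ_t,z_t$ lie in the span of $e_0,\dots,e_t$. Thus $Q_{t+1}$ is determined by $Y^h$ and
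$$\mathcal F_t=\bigl(y,\ (e_s,G_s)_{0\le s\le t},\ (Q_s)_{1\le s\le t}\bigr),\qquad G_s=\mathcal X^\top e_s.$$

Reveal $\bar{\mathcal X}\bar H_0,\bar{\mathcal X}^\top e_0,\bar{\mathcal X}\bar H_1,\dots$ in turn. At each stage, the block of $\bar{\mathcal X}$ orthogonal to the revealed directions is still standard Gaussian. Hence $\chi_s=\sqrt n+O_P(1)$ and, on an enlarged probability space,
$$\bar{\mathcal X}^\top e_s=\chi_s\bar H_s+\bar Z_s-\sum_{i\le s}\langle\bar Z_s,\bar H_i\rangle\bar H_i.\tag{6}$$
Here $\bar Z_s$ is standard Gaussian and independent of everything revealed before it, so the coefficients in the sum are $O_P(1)$. Let $H_s,Z_s$ be the matrix parts of $\bar H_s,\bar Z_s$.

Write $\bar B-\hat B_t=\sum_{s\le t}\mu_{t,s}\bar H_s$. We show by induction that $\|\mu_t\|^2\to\tau_t$ and
$$z_t=\sqrt n\sum_{s\le t}\{\mu_{t,s}+o_P(1)\}e_s.\tag{7}$$
Both hold at $t=0$. If they hold at $t$, then $\hat\tau_t\to\tau_t$, and (6) gives
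$$\hat B_t+\mathcal X^\top z_t/n=B+n^{-1/2}\sum_{s\le t}\mu_{t,s}Z_s+E,\qquad\|E\|_2\to0.$$
So $Y_t$ has the stated form, with $\nu_s=\omega_t\mu_{t,s}$ and, if $h>0$, $\nu_{-1}=(1-\omega_t)/\sqrt h$. By continuity, using estimated parameters in $f$ does not change the limits in Lemma 2.1. Its second claim gives $\|\mu_{t+1}\|^2\to\tau_{t+1}$. By (6) and its third claim, for $s\le t$,
$$
\begin{aligned}\langle e_s,y-\mathcal X\hat B_{t+1}\rangle&=\sqrt n\,\mu_{t+1,s}-\langle Z_s,\hat B_{t+1}\rangle+O_P(1)\\&=\sqrt n\{\mu_{t+1,s}-\omega_t(\widehat{\mathrm{df}}_t/n)\mu_{t,s}+o_P(1)\}.\end{aligned}
$$
For $s=t+1$ the left side equals $\chi_s\mu_{t+1,s}$. The degrees-of-freedom term in (4) cancels the unwanted term, which proves (7) at $t+1$. ∎

Note that each $\hat B_s$ has rank at most $r$ w.h.p., so $\|Q_s\|_*=O_P(1)$.

We also need to know that a little extra information cannot improve on the iteration. The argument compares two paths of integration of the mutual information, in the manner of Deshpande and Montanari [11].

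**Lemma 3.2.** *Let the coefficient be a signal $B$ whose law is invariant under left and right rotations. If $I(B;S\mid\mathcal D)=o(n)$, then every estimator $\tilde B(\mathcal D,S)$ satisfies $\|\tilde B-B\|_F^2\ge\tau_*-\sigma^2-o_P(1)$.*

*Proof.* Consider the first $\lfloor\kappa n\rfloor$ samples together with $Y^h$. Let $nI_n(\kappa,h)$ be their mutual information with $B$, and $m_n(\kappa,h)$ their Bayes risk.

By Proposition 2.1, $xR(1/x)$ is nondecreasing and $R(1/x)$ is nonincreasing. The left side of
$$(x-h)\{\sigma^2+R(1/x)\}=\kappa$$
is therefore strictly increasing on $x>h$. Let $x$ be its root and put $m(\kappa,h)=R(1/x)$. This function is continuous, and $m(1,0)=\tau_*-\sigma^2$.

Apply Lemma 3.1 with sample size $\lfloor\kappa n\rfloor$. By (2), its recursion is bounded by the iterates of the nondecreasing map
$$\tau\mapsto(1+2\delta)\{\sigma^2+R((\kappa/\tau+h)^{-1})\}.$$
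The ratio of this map to $\tau$ is strictly decreasing, so the iterates converge to its unique fixed point. Project the estimates onto a fixed ball containing $B$, and let $t\to\infty$ and $\delta\to0$. We obtain
$$\limsup m_n(\kappa,h)\le m(\kappa,h).\tag{8}$$
Rotation invariance makes $\mathbb E[B\mid Y^h]$ diagonal in the singular bases of $Y^h$. The fourth claim of Lemma 2.1 and Jensen's inequality then give
$$\liminf m_n(0,h)\ge R(1/h).\tag{9}$$

Put $\Psi(x)=\frac12\int_0^xR(1/x')\,dx'$ and
$$\Phi(\kappa,h)=\min_{x>h}\left\{\Psi(x)+\frac\kappa2\log\frac{\kappa}{\sigma^2(x-h)}-\frac\kappa2+\frac{\sigma^2(x-h)}2\right\}.$$
The minimizer is the root above. Hence $\partial_h\Phi=m/2$, $\partial_\kappa\Phi=\frac12\log(1+m/\sigma^2)$ and $\Phi(0+,h)=\Psi(h)$. In particular $\Phi(1,h')-\Psi(h')\to0$ as $h'\to\infty$.

By [14], $\partial_hI_n=m_n/2$. By the Gaussian maximum entropy bound, one more sample adds at most $\frac12\log(1+m_n/\sigma^2)$ to the information. For $h<h'$, (8), (9) and Fatou's lemma thus yield
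$$
\begin{gathered}I_n(1,0)\le\Phi(1,0)+o(1),\qquad I_n(1,h')\ge I_n(0,h')\ge\Psi(h')-o(1),\\ I_n(1,h')-I_n(1,h)\le\Phi(1,h')-\Phi(1,h)+o(1).\end{gathered}
$$
Letting $h'\to\infty$ gives $\liminf n^{-1}I(B;Y^h\mid\mathcal D)\ge\Phi(1,h)-\Phi(1,0)$.

Take the noise in $Y^h$ independent of $(B,\mathcal D,S)$. Then
$$I(B;Y^h\mid\mathcal D)-o(n)\le I(B;Y^h\mid\mathcal D,S)\le\tfrac{hn}2\,\mathbb E\|\tilde B-B\|_F^2.$$
Letting $h\to0$ shows that $\liminf\mathbb E\|\tilde B-B\|_F^2\ge m(1,0)$.

Finally, add to $S$ the indicator of $\|\tilde B-B\|_F^2<m(1,0)-\varepsilon$, which costs one bit. Use $\tilde B$ on this event. Off it, use a bounded estimator whose loss is at most $m(1,0)+\varepsilon'$ w.h.p., as constructed for (8). The bound on expected loss shows that the event has probability at most $\varepsilon'/(\varepsilon+\varepsilon')+o(1)$. Let $\varepsilon'\to0$. ∎

## 4 Necessity of the Threshold

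Let $P_{\theta_1,\dots,\theta_r;\sigma}$ be the law of $\mathcal D$ when the left and right singular vectors of $B^*$ are independent uniformly random orthonormal frames. A sequence $P$ is *contiguous* to $P_0$ if $P_0(E_n)\to0$ implies $P(E_n)\to0$.

**Theorem 4.1.** *Assume (C1)–(C3). Let $0\le k<r$ and $\lim n/n_{k+1}<1$, and put $\tilde\sigma^2=\sigma^2+\sum_{j>k}\theta_j^2$. Then $P_{\theta_1,\dots,\theta_r;\sigma}$ is contiguous to $P_{\theta_1,\dots,\theta_k;\tilde\sigma}$.*

*In particular, any criterion that w.h.p. does not overfit the second model selects a rank at most $k$ w.h.p. in the first.*

*Proof.* **Step 1: reduction and notation.** By Proposition 2.1, $\theta_j^2<\gamma\tau_*$ for $j>k$. Deleting $\theta_r$ and adding $\theta_r^2$ to $\sigma^2$ leaves $F(\tau_*)$, and hence $\tau_*$, unchanged. Since contiguity is transitive, we may take $k=r-1$. Write $\theta=\theta_r$ and $\sigma_0^2=\sigma^2+\theta^2$.

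Let $A$ have singular values $\theta_1,\dots,\theta_{r-1}$ and uniform singular vectors. Let $C=\theta uv^\top$, where $u,v$ are uniform unit vectors independent of each other and of $A$. We denote these prior laws by $\pi$. Under $P_0$ the coefficient is $A$ and the error variance is $\sigma_0^2$. Under $P$ they are $B=A+C$ and $\sigma^2$.

Orthonormalizing $u,v$ against the singular vectors of $A$ gives the coefficient in the theorem and changes $B$ by $O_P(n^{-1/2})$ in Frobenius norm. Given both coefficients, the log-likelihood ratio of the two data laws is tight under either law. So it suffices to prove that $P$ is contiguous to $P_0$. Probabilities below refer to $P$.

Run (4) without stopping, and use the notation of Lemma 3.1 at a time $t$. Define $b_s^0,\rho_s^0,H_s^0$ by replacing $(B,\sigma)$ with $(A,\sigma_0)$ while keeping the same $Q_s$. Put
$$\kappa_0=(\rho_0^0)^{-1/2},\qquad\kappa_s=\frac{b_s^0}{\sqrt{\rho_s^0\rho_{s-1}^0}},\qquad c_s(A)=\lfloor\sqrt n\,\kappa_s\rfloor.$$
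Since $(b_s^0)^2=\rho_{s-1}^0-\rho_s^0$, we have $\sum_{s\le t}\kappa_s^2=1/\rho_t^0$. The integer vector $c=(c_s(A))_{s\le t}$ therefore has entropy $O(\log n)$. Write $G(c)=\sum_sc_sG_s$.

Let $\mathcal W$ be $\mathcal X$ followed by projection onto the orthogonal complement of $e_0,\dots,e_t$. It has $m=n-t-1$ rows and satisfies $\mathcal W=\mathcal W\Pi_t$. The function $w(B)=(\langle e_s,y-\mathcal XB\rangle)_{s\le t}$ is determined by $\mathcal F_t$.

As reference measure, take the law of $\mathcal X$ times Lebesgue measure for $y$. Under it, $\mathcal W$ is standard Gaussian on the range of $\Pi_t$ given $\mathcal F_t$. The likelihoods of $\mathcal D$ and of $\mathcal F_t$ are therefore
$$
\begin{aligned}
p(B,\sigma)&=(2\pi\sigma^2)^{-n/2}\exp\Bigl\{-\frac{\|w(B)\|^2+\|\mathcal WB\|^2}{2\sigma^2}\Bigr\},\\
\bar p(B,\sigma)&=(2\pi)^{-n/2}\sigma^{-t-1}(\sigma^2+\|\Pi_tB\|_F^2)^{-m/2}\exp\Bigl\{-\frac{\|w(B)\|^2}{2\sigma^2}\Bigr\}.
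\end{aligned}\tag{10}
$$
The inequality $-\|x\|^2/(2\sigma^2)\le-\langle c,x\rangle+\sigma^2\|c\|^2/2$ gives
$$-\frac{\|w(A+C)\|^2}{2\sigma^2}\le-\frac{\|w(A)\|^2}{2\sigma_0^2}+\langle G(c),C\rangle-\frac{\theta^2\|c\|^2}2+\frac{\|w(A)-\sigma_0^2c\|^2}{2\sigma_0^2}.\tag{11}$$
For a matrix $M$ put
$$\psi_M(C)=\exp\{\langle M,C\rangle-\theta^2\|c\|^2/2\},\qquad\Gamma(M)=\sup_{\|H\|_*\le1}\int\psi_M(C')e^{\eta_0n|\langle H,C'\rangle|}\,\pi(dC'),$$
with $\eta_0$ from Lemma 4.1 below.

Constants $K_0$ may change from line to line and depend only on $\alpha,\beta,\sigma$ and the $\theta_j$. We choose a small $\eta>0$, then $\eta_1\ll\eta$, then $\delta$ and $t$, and last a large $L$. Constants $K$ may depend on all these choices. Write $\Pi=\Pi_t$.

**Step 2: two posterior samples have small overlaps.** Let $(A',C')$ be a conditionally independent copy of $(A,C)$ given $(\mathcal D,c)$, and put $B'=A'+C'$. Then $(\mathcal D,c,A',C')$ has the same law as $(\mathcal D,c,A,C)$.

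For $J\in\{A',C'\}$ let $o=\langle\Pi B,J\rangle=\langle B-\hat B_t,\Pi J\rangle$, and let $\tilde o$ be its rounding to a multiple of $1/n$. The side information $S=(c,A',C',\tilde o)$ satisfies $I(B;S\mid\mathcal D)=O(\log n)$. If $K_0\ge\|J\|_F^2$, the estimator $\hat B_t+\tilde o\,\Pi J/K_0$ has loss at most $\tau_t-\sigma^2-o^2/K_0+o_P(1)$. Lemma 3.2 gives
$$o^2\le K_0(\tau_t-\tau_*)+o_P(1).$$
As in the proof of (8), $\tau_t-\tau_*$ is arbitrarily small for small $\delta$ and large $t$. Fix them so that w.h.p.
$$|\langle\Pi B,A'\rangle|\le\eta_1,\qquad|\langle\Pi B,C'\rangle|\le\eta_1.\tag{12}$$

We claim that also, w.h.p.,
$$|\langle\mathcal WB,\mathcal WA'\rangle|\le\eta n.\tag{13}$$
The density of $(\mathcal D,c)$ under $P$ is
$$\mathcal L_1=\iint 1\{c(A')=c\}\,p(B',\sigma)\,\pi(dA')\pi(dC').$$
Let $\bar{\mathcal L}_1$ be the same integral with $\bar p$ in place of $p$. Then $P(\mathcal L_1<\bar{\mathcal L}_1/n)\le1/n$. On $\{c(A)=c(A')=c\}$, the data and the two samples have joint density $p(B,\sigma)p(B',\sigma)/\mathcal L_1$. So the probability that (12) holds and (13) fails is at most
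$$\frac1n+n\sup\ \mathbb E_{\mathcal W}\left[\frac{p(B,\sigma)p(B',\sigma)}{\bar p(B,\sigma)\bar p(B',\sigma)}\,1\{(13)\text{ fails}\}\right].\tag{14}$$
Here $\mathcal W$ is standard Gaussian, and the supremum is over values of $\mathcal F_t$ and the two samples that satisfy (12).

Put $\Delta=\Pi B$ and $\Delta'=\Pi B'$, so that $|\langle\Delta,\Delta'\rangle|\le2\eta_1$. The weight in (14) has mean
$$\left\{1-\frac{\langle\Delta,\Delta'\rangle^2}{(\sigma^2+\|\Delta\|_F^2)(\sigma^2+\|\Delta'\|_F^2)}\right\}^{-m/2}\le e^{K_0\eta_1^2n}.$$
After normalization, it makes the rows of $\mathcal W$ independent centered Gaussian with covariance
$$\Sigma=\{I+(\Delta\otimes\Delta+\Delta'\otimes\Delta')/\sigma^2\}^{-1}\preceq I.$$
Since $(\sigma^2+\|\Delta\|_F^2)\Sigma\Delta=\sigma^2\Delta-\langle\Delta,\Delta'\rangle\Sigma\Delta'$, we have $|\langle\Sigma\Delta,\Pi A'\rangle|\le K_0\eta_1$. The inner product in (13) is thus a sum of $m$ independent subexponential terms, each with mean at most $K_0\eta_1$ in modulus. By Bernstein's inequality, (14) is at most
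$$n^{-1}+2n\exp(K_0\eta_1^2n-\eta^2n/K_0).$$
This tends to zero when $\eta_1/\eta$ is small enough.

**Step 3: truncation.** Fix $\varepsilon>0$. The set of matrices $M$ with $\|G(c)-M\|_*<L_0n$ and $\Gamma(M)<L_0$ is open and depends only on $(\mathcal F_t,c)$. By Lemma 4.1(3), it is nonempty with probability at least $1-\varepsilon$ if $L_0$ is large. Let $M$ be its first element in a fixed enumeration of the rational matrices, or $G(c)$ if it is empty. By Lemma 4.1(4), $\langle G(c)-M,C\rangle=O_P(1)$.

This bound and those of Lemma 4.1(1)–(2) hold equally for $(A',C')$. Hence, for large $L$ and $n$, the following event $\mathcal E$ has probability at least $1-2\varepsilon$:

- $\|w(A')-\sigma_0^2c\|$, $|\langle G(c)-M,C'\rangle|$ and $\Gamma(M)$ are at most $L$;
- $|\langle A',C'\rangle|$ and all $|\langle Q_s,C'\rangle|$, $s\le t$, are at most $L/n$;
- $\|\mathcal WB\|$, $\|\mathcal WA'\|$ and $\|\mathcal WC'\|$ are at most $K_0\sqrt n$;
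- (12) and (13) hold.

The third condition follows from $\|\mathcal WH\|\le\|\mathcal XH\|$ and the law of large numbers for $\mathcal XA$ and $\mathcal XC$.

Let $\mathcal L_1^{\mathcal E}$ be the integral $\mathcal L_1$ restricted to those $(A',C')$ for which $\mathcal E$ holds. By Markov's inequality, $\mathcal L_1\le2\mathcal L_1^{\mathcal E}$ with probability at least $1-4\varepsilon$. The density of $(\mathcal D,c)$ under $P_0$ is
$$\mathcal L_0=\int1\{c(A'')=c\}\,p(A'',\sigma_0)\,\pi(dA'').$$
It remains to prove
$$\mathbb E[\mathcal L_1^{\mathcal E}/\mathcal L_0]\le K.\tag{15}$$
Indeed, (15) makes $\mathcal L_1/\mathcal L_0$ tight under $P$. Contiguity then follows from $P(E_n)\le xP_0(E_n)+P(\mathcal L_1>x\mathcal L_0)$.

**Step 4: integration over one direction of the design.** Condition on $(A,C,\mathcal F_t)$, which fixes $c$ and $M$. By (10), the rows of $\mathcal W$ are now independent centered Gaussian with precision $I+\Delta\otimes\Delta/\sigma^2$.

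Fix $C'$ with all $|\langle Q_s,C'\rangle|\le L/n$, so that $\|\Pi C'\|_F=\theta+O(n^{-2})$. Define
$$J=\frac{\Pi C'}{\|\Pi C'\|_F},\qquad\zeta=\mathcal WJ,\qquad\mathcal W_\perp=\mathcal W-\zeta\langle J,\cdot\rangle,$$
$$a=\mathcal W_\perp A',\qquad b=\mathcal W_\perp B,\qquad q=\langle B,J\rangle,\qquad\theta'=\langle B',J\rangle.$$
Then $\mathcal WB'=a+\theta'\zeta$ and $\mathcal WB=b+q\zeta$. On $\mathcal E$, for large $n$, we have $\|\zeta\|\le K_0\sqrt n$ and
$$|\langle A',J\rangle|\le\frac Kn,\quad|\theta'-\theta|\le\frac Kn,\quad\|a\|\le K_0\sqrt n,\quad|q|\le K_0\eta,\quad|\langle a,b\rangle|\le K_0\eta n.\tag{16}$$
None of the conditions in (16) involves $\zeta$.

With the constants of (16), let
$$\mathcal A=\{A'':c(A'')=c,\ |\langle A'',J\rangle|\le K/n,\ \|\mathcal W_\perp A''\|\le K_0\sqrt n\}.$$
Let $p_\perp(A'')$ be $p(A'',\sigma_0)$ with $\mathcal W_\perp$ in place of $\mathcal W$, and put $\mathcal L_\perp=\int_{\mathcal A}p_\perp\,d\pi$. These do not involve $\zeta$ either. If $\|\zeta\|\le K_0\sqrt n$, then $\|\mathcal WA''\|^2$ and $\|\mathcal W_\perp A''\|^2$ differ by at most $K$ on $\mathcal A$. Hence $\mathcal L_0\ge\mathcal L_\perp/K$. Together with (11), this gives on $\mathcal E$
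$$\frac{p(B',\sigma)}{\mathcal L_0}\le K\psi_M(C')\,\frac{1_{\mathcal A}(A')p_\perp(A')}{\mathcal L_\perp}\,\Xi,\qquad\Xi=\Bigl(\frac{\sigma_0}\sigma\Bigr)^m\exp\left\{\frac{\|a\|^2}{2\sigma_0^2}-\frac{\|a+\theta'\zeta\|^2}{2\sigma^2}\right\}.\tag{17}$$
If $\mathcal L_\perp=0$, then $\mathcal A$ is a null set and contributes nothing to (15).

We now replace $\mathcal E$ by (16) and $\Gamma(M)\le L$, and integrate over $\zeta$. Given $\mathcal W_\perp$,
$$\zeta\sim N\Bigl(-\frac{qb}{\sigma^2+q^2},\ \frac{\sigma^2}{\sigma^2+q^2}I_m\Bigr).$$
Put $\varsigma^2=\sigma^2+\theta'^2\sigma^2/(\sigma^2+q^2)$. Then $\varsigma\ge\sigma$ and $\sigma_0^2-K_0q^2-K/n\le\varsigma^2\le\sigma_0^2+K/n$. Under (16), the Gaussian integral is
$$
\begin{aligned}\mathbb E_\zeta\Xi&=\Bigl(\frac{\sigma_0}\varsigma\Bigr)^m\exp\left\{\frac{\|a\|^2}{2\sigma_0^2}-\frac1{2\varsigma^2}\Bigl\|a-\frac{\theta'qb}{\sigma^2+q^2}\Bigr\|^2\right\}\\&\le K\exp\{K_0nq^2+K_0|q||\langle a,b\rangle|\}\le Ke^{K_0\eta n|q|}.\end{aligned}
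$$
The last bound does not depend on $A'$, and the fraction containing $p_\perp$ in (17) integrates to at most one over $A'$. Also $|q|\le K_0|\langle B,C'\rangle|+K/n$. The conditional expectation in (15) is therefore at most
$$K\,1\{\Gamma(M)\le L\}\int\psi_M(C')\,e^{K_0\eta n|\langle B,C'\rangle|}\,\pi(dC').$$
Here $\|B\|_*\le\sum_j\theta_j$, and $K_0$ does not depend on $\eta,\delta,t$ or $L$. If $\eta$ was chosen with $K_0\eta\sum_j\theta_j\le\eta_0$, the display is at most $KL$. This proves (15). ∎

We now prove the lemma used above. It says that the iteration finds no low-rank matrix more correlated with $C$, in order of magnitude, than a fixed matrix is.

**Lemma 4.1.** *In the notation of Step 1, there is $\eta_0>0$, independent of $\delta$ and $t$, such that the following hold under $P$ for each fixed $\delta$ and $t$.*

1. *$\langle A,C\rangle=O_P(1/n)$, and $\langle Q_s,C\rangle=O_P(1/n)$ for $s\le t$.*
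2. *$w(A)-\sigma_0^2c=O_P(1)$.*
3. *$M_t=\sum_{s\le t}c_s(G_s-\sqrt nH_s^0)$ satisfies $\|G(c)-M_t\|_*=O_P(n)$ and $\Gamma(M_t)=O_P(1)$.*
4. *If $H$ is a function of $(\mathcal F_t,A)$ and $\|H\|_*=O_P(1)$, then $\langle H,C\rangle=O_P(1/n)$.*

*Proof.* Claim 1 holds at $t=0$ by independence. Claim 4 at time $t$, applied to $Q_{t+1}$, gives claim 1 at time $t+1$. So it suffices to deduce claims 2–4 from claim 1. We use (6) conditionally on $(A,C)$.

By claim 1, $b_s-b_s^0$ and $\rho_s-\rho_s^0$ are $O_P(1/n)$. Formula (5) gives
$$H_s=H_s^0+\kappa_sC+O_*(1/n),\qquad\langle\bar H_s,(C,\sigma)\rangle=\sigma_0^2\kappa_s+O_P(1/n).$$
Since $y-\mathcal XA=\bar{\mathcal X}(C,\sigma)$, taking the inner product of (6) with $(C,\sigma)$ proves claim 2. Equation (6) also gives $G_s=\sqrt nH_s^0+c_sC+Z_s+O_*(1)$. Thus
$$M_t=M^\circ+O_*(\sqrt n),\qquad M^\circ=\|c\|^2C+\sum_sc_sZ_s.$$

Fix $\lambda_0\in(\theta^2/\tau_*,\gamma)$. Apply Lemma 3.2 with $S$ equal to $b_1,\dots,b_t$ rounded to multiples of $1/n$. It gives $\rho_t\ge\tau_*-o_P(1)$. Hence
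$$\lambda:=\theta^2\|c\|^2/n=\theta^2/\rho_t+o_P(1)$$
is w.h.p. at most $\lambda_0$ and bounded away from zero. Up to $o_P(1)$ in spectral norm,
$$N:=\frac{\theta M_t}n=\lambda uv^\top+\sqrt{\frac\lambda n}\sum_s\frac{c_s}{\|c\|}Z_s.$$
This spike creates no outlier, because $\lambda^2<\gamma\lambda$. By Lemma 2.1(1), with a finite net for $\lambda$ as well, $N$ satisfies the assumptions of Lemma 2.2. The normalized measure $\psi_{M_t}d\pi$ is $\pi_N$. Let $\eta_0$ be the constant of that lemma divided by $\theta$. Then w.h.p. $\Gamma(M_t)\le K_0\int\psi_{M_t}d\pi$.

Each $c_s$ is determined before $Z_s$ is revealed. For fixed $C'$, the variable $\exp\sum_s\{c_s\langle Z_s,C'\rangle-\theta^2c_s^2/2\}$ therefore has mean one given $(A,C)$. It follows that
$$\mathbb E\Bigl[1\{\lambda\le\lambda_0\}\int\psi_{M^\circ}d\pi\Bigr]\le\mathbb E\exp\{\lambda_0n|u^\top u'||v^\top v'|\}\le\Bigl(1-\frac{\lambda_0n}{\sqrt{p_1p_2}}\Bigr)^{-1}=O(1).$$
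The second inequality uses $2\sqrt{p_1p_2}|xy|\le p_1x^2+p_2y^2$, and the fact that the even moments of $\sqrt{p_1}u^\top u'$ and $\sqrt{p_2}v^\top v'$ are at most the standard Gaussian ones. By Jensen's inequality and Lemma 2.2, w.h.p.
$$\int\psi_{M^\circ}d\pi\ge\exp\{-K_0\|M^\circ-M_t\|_*/n\}\int\psi_{M_t}d\pi.$$
So $\Gamma(M_t)=O_P(1)$. Also, $G(c)-M_t$ is a combination of $A,Q_1,\dots,Q_t$ with coefficients $O(n)$. This proves claim 3 and, by claim 1, shows that $\langle G(c)-M_t,C\rangle=O_P(1)$.

Let $\Omega_L$ be the event that this last bound, claims 1–3 and the bound on $\|H\|_*$ all hold with constant $L$. It is determined by $(\mathcal F_t,A,C)$. On it $|\rho_t-\rho_t^0|\le K/n$, so (10) and (11) give
$$\bar p(A+C,\sigma)\le K\,\bar p(A,\sigma_0)\,\psi_{M_t}(C).$$
Integrate over $C$ with $(\mathcal F_t,A)$ fixed, using $\Gamma(M_t)\le L$. Then integrate the probability density $\bar p(A,\sigma_0)$. The result is
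$$P(\Omega_L,\ n|\langle H,C\rangle|>x)\le KLe^{-\eta_0x/L}.$$
Taking $L$ and then $x$ large proves claim 4. ∎

**Remark 4.1.** Theorem 4.1 places no restriction on the criterion. Under (C1)–(C3), it applies to the adaptive nuclear norm estimator with any data-dependent weights, tuned by BIC, AIC or cross-validation, and also to exhaustive search.

## 5 Numerical Examples

Table 1 evaluates (1) for $r=2$ and $\sigma=0.1$. These are values of asymptotic formulas, not simulations. The last column is $\sqrt{p_1p_2}(\sigma^2+\|B^*\|_F^2)/\theta_2^2$. By Lemma 3.1, this is the sample size at which the second singular value of $Y_0=\mathcal X^\top y/n$ separates from the noise.

*Table 1: Sample sizes for selecting rank two.*

| $(p_1,p_2)$ | $(\theta_1,\theta_2)$ | $n_2$ | $r(p_1+p_2-r)$ | without iteration |
|---|---|---|---|---|
| (100, 100) | (1, 1) | 201 | 396 | 201 |
| (100, 100) | (10, 1) | 300 | 396 | 10101 |
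| (25, 400) | (1, 1) | 201 | 846 | 201 |
| (25, 400) | (10, 1) | 512 | 846 | 10101 |

In each case the threshold is below the number of parameters. It also stays bounded as $\theta_1$ grows, since
$$n_r\le(r-1)(p_1+p_2)+\sqrt{p_1p_2}\,(1+\sigma^2/\theta_r^2).$$

## 6 Conclusion

Under (C1)–(C3) with unknown error variance, $n_r$ is the sharp sample size for rank selection. Above it, by any prescribed factor larger than one, adaptive shrinkage with a degrees-of-freedom correction selects the true rank. Below it, a criterion that avoids overfitting must underfit for most orientations of the coefficient.

The results do not cover the boundary $n/n_r\to1$, growing rank, or other designs such as the rank-one predictors simulated in [20]. The lower bound compares two different error variances, so the case of known $\sigma$ also remains open.
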